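\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{\textbf{An Elementary Proof of Asymptotic Normality for $U$- and $V$-statistics of an Absolutely Regular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U_n$ be a nonhomogeneous $U$-statistic of an absolutely regular sequence, where both the bounded kernel and the law of the sequence may change with~$n$. V.~Mikhailov and N.~Mezhennaya deduced the asymptotic normality of $U_n$, with convergence of all moments, from a limit theorem for dependency graphs. We give a short direct proof: the statistic is replaced by its linear part, which is then cut into a fixed number of blocks of equal variance. The proof needs no graphs, cumulants or limit theorems for dependent variables. It works under a weaker variance condition and without stationarity, and it also covers $V$-statistics.
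\end{abstract}

\section*{Introduction}

The asymptotic theory of sums of the form
\begin{equation}\label{U}
U_n=\sum_{1\le j_1<\ldots<j_r\le n}f_{n;j_1,\ldots,j_r}(X_{n,j_1},\ldots,X_{n,j_r}),
\end{equation}
known as {\it nonhomogeneous $U$-statistics of order $r$}, goes back to W.~Hoeffding~\cite{Hoeff}. For independent observations and a fixed kernel, he approximated the statistic by a sum of functions of single observations. K.~Yoshihara~\cite{Yosh} carried this method over to stationary absolutely regular sequences. Later work treats, among other cases, weighted statistics of independent heterogeneous data~\cite{HQ} and second-order statistics of nonstationary $\varphi$-mixing data~\cite{WH}.

V.~Mikhailov and N.~Mezhennaya~\cite{MM} took another route in order to let the kernel and the law of the observations vary freely with~$n$. We recall their result.

For each $n$, let $(X_{n,t})_{t=1}^\infty$ be real random variables, and let $\F_s^t$ be the $\sigma$-algebra generated by $X_{n,s},\ldots,X_{n,t}$. The {\it absolute regularity coefficient} is
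\begin{equation}\label{beta}
\beta_n(m)=\sup_{t\ge1}\E\Bigl\{\sup_{G\in\F_{t+m}^\infty}\bigl|\PP\{G|\F_1^t\}-\PP\{G\}\bigr|\Bigr\},\quad m=1,2,\ldots.
\end{equation}
For a stationary sequence this is the coefficient used in~\cite{MM}. Throughout, the kernels are measurable functions on $\mathbb{R}^r$ with $|f_{n;j_1,\ldots,j_r}|\le F_n<\infty$, the variance $\D U_n$ is positive, and $U_n^*=(U_n-\E U_n)/\sqrt{\D U_n}$. Limits are taken as $n\to\infty$.

\begin{theorem}[Theorem 2 of~\cite{MM}]\label{thMM}
Suppose that the sequences $(X_{n,t})_{t=1}^\infty$ are strictly stationary and absolutely regular. Suppose also that there are natural numbers $m_n$ and a number $b_0\in(0,2/3]$ such that
\begin{equation}\label{condMM}
\frac{F_n^2m_n^{2-b}n^{2(r-1)+b}r^{4-2b}}{\D U_n}+\bigl(\beta_n(m_n)\bigr)^b\frac{F_n^2n^{2r}}{\D U_n}\to0
\end{equation}
whenever $0<b\le b_0$. Then $U_n^*$ tends to the standard normal law in distribution and with all moments.
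\end{theorem}

The proof in~\cite{MM} verifies the hypotheses of a theorem of M.~Tikhomirova and V.~Chistyakov~\cite{TC}, which extends the method of S.~Janson~\cite{J88} and V.~Mikhailov~\cite{M91}. That method bounds the cumulants of high order by means of a dependency graph, and disposes of the remaining cumulants by Marcinkiewicz's theorem on entire characteristic functions.

We show that Hoeffding's original approximation is enough. Beyond elementary inequalities, the proof uses only the continuity theorem for characteristic functions and uniform integrability.

\section{Limit Theorems}

From now on stationarity is not assumed. We put
$$
B_n=F_nn^r/\sqrt{\D U_n}.
$$
Since $|U_n|\le F_nn^r$, we have $B_n\ge1$.

\begin{theorem}\label{thU}
Let the order $r$ be fixed or depend on $n$, and let natural numbers $m_n$ satisfy
\begin{equation}\label{cond}
\frac{r^2m_nB_n}{n}\to0,\qquad \beta_n(m_n)B_n^3\to0.
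\end{equation}
Then $U_n^*$ tends in distribution to the standard normal law. If, moreover, $\beta_n(m_n)B_n^k\to0$ for every $k$, then all moments converge as well.
\end{theorem}

Theorem~\ref{thU} contains Theorem~\ref{thMM}. Indeed, with $\varepsilon_n=r^2m_n/n$, the condition~\eqref{condMM} reads
$$
B_n^2\varepsilon_n^{2-b}+\bigl(\beta_n(m_n)B_n^{2/b}\bigr)^b\to0.
$$
As $B_n\ge1$, the first term gives $\varepsilon_n\to0$ and then $B_n^2\varepsilon_n^2\to0$. As $b$ is arbitrarily small, the second term gives $\beta_n(m_n)B_n^k\to0$ for every~$k$.

The special case of rapidly decreasing coefficients, Theorem~4 of~\cite{MM}, also follows.

\begin{theorem}\label{thFast}
Let $r$ be fixed and $F_n$ bounded. Suppose that $\beta_n(t)\le t^{-h(t)}$, where $h(t)\to\infty$ as $t\to\infty$, and that $\D U_n\ge Cn^{2(r-1)+\varkappa}$ with $C,\varkappa>0$. Then $U_n^*$ tends to the standard normal law in distribution and with all moments.
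\end{theorem}

The {\it $V$-statistic} $V_n$ is defined as in~\eqref{U}, with the sum extended to all $j_1,\ldots,j_r\in\{1,\ldots,n\}$. The next statement contains Theorems~3 and~5 of~\cite{MM}.

\begin{theorem}\label{thV}
For a fixed order $r$, Theorems~\ref{thMM}--\ref{thFast} remain true with $V_n$ in place of $U_n$, including in the definition of $B_n$.
\end{theorem}

\begin{remark}
The first condition in~\eqref{cond} corresponds to $b=0$ in the first term of~\eqref{condMM}, and it cannot be relaxed to boundedness. For independent symmetric signs and $U_n=\sum_{i<j}X_iX_j$, we have $\beta_n(1)=0$ and $B_n/n\to\sqrt2$. Here the limit law of $U_n^*$ is that of $(\zeta^2-1)/\sqrt2$ with $\zeta$ standard normal.
\end{remark}

\section{On the Method of Proof}

We omit the index $n$ from $X_{n,t}$, $m_n$ and $B_n$, and write $\beta=\beta_n(m_n)$.

Absolute regularity enters through one inequality. Let the random vectors $Y$ and $Z$ be measurable with respect to $\F_1^t$ and $\F_{t+m}^\infty$, and let $\tilde Z$ be a copy of $Z$ independent of~$Y$. For a measurable real or complex function $g$ with $|g|\le H$,
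\begin{equation}\label{mix}
\bigl|\E g(Y,Z)-\E g(Y,\tilde Z)\bigr|\le2H\beta.
\end{equation}
To see this, condition on $\F_1^t$. The integrals of $g(Y,\cdot)$ against the conditional and unconditional laws of $Z$ differ by at most $2H$ times the inner supremum in~\eqref{beta}.

The proof has three steps. A count of index tuples shows that the nonlinear part of the statistic is negligible (Lemma~\ref{lemR}). A first passage argument bounds the higher moments of any segment of the linear part in terms of first moments (Lemma~\ref{lemS}). Finally, we cut the linear part into $K$ almost independent blocks of variance close to~$1/K$. Their third absolute moments add up to $O(K^{-1/2})$, so Lyapunov's classical computation applies.

\begin{remark}
Each device has a history. The decomposition is Hoeffding's~\cite{Hoeff}, and the decoupling of isolated indices follows Yoshihara~\cite{Yosh}. Lemma~\ref{lemS} is a variant of the Ottaviani and Hoffmann-J{\o}rgensen arguments, which M.~Peligrad~\cite{Pel} used for $\varphi$-mixing sequences. Summing against the increments of a power of an increasing process is familiar from A.~Garsia's book~\cite{Gar}. Bernstein blocks chosen by variance appear, for example, in the work of Y.~Hafouta~\cite{Haf}. When $\beta=0$, the convergence in distribution of the linear part is a case of a theorem that Janson~\cite{J21} proved by martingale methods; see also S.~Utev~\cite{Utev}. None of these results is assumed below.
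\end{remark}

\section{Proofs of Theorems~\ref{thU} and~\ref{thFast} for $U$-statistics}\label{secU}

Share each summand of~\eqref{U} equally among the $r!$ orderings of its indices, and assign the zero kernel to tuples with a repeated index. With $A=2B/(r-1)!$, this gives
\begin{equation}\label{full}
\frac{U_n}{\sqrt{\D U_n}}=\sum_{j\in\{1,\ldots,n\}^r}g_j(X_{j_1},\ldots,X_{j_r}),\qquad |g_j|\le\frac{A}{2rn^r}.
\end{equation}
The sum has variance one and is bounded by $A/(2r)$, so $2r\le A\le2B$. We put $\delta=mA/n$. By~\eqref{cond},
\begin{equation}\label{small}
r^2\delta\to0,\qquad\beta A^3\to0.
\end{equation}

Give the $a$th argument of $g_j$ the law of $X_{j_a}$. Under the product of these laws, let $\theta_j$ be the integral of $g_j$ over all arguments, and let $g_{j,a}(x_a)$ be its integral over all arguments except the $a$th. We put
\begin{gather*}
h_j(x_1,\ldots,x_r)=g_j(x_1,\ldots,x_r)-\sum_{a=1}^rg_{j,a}(x_a)+(r-1)\theta_j,\\
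R=\sum_jh_j(X_{j_1},\ldots,X_{j_r}),\qquad
\xi_t=\sum_{a=1}^r\ \sum_{j:\,j_a=t}\bigl(g_{j,a}(X_t)-\theta_j\bigr),
\end{gather*}
and $S_t=\xi_1+\ldots+\xi_t$, $S_0=0$. The integral of $h_j$ over any $r-1$ of its arguments vanishes. The variable $\xi_t$ is a centered function of $X_t$, and
\begin{equation}\label{dec}
U_n^*=S_n+R-\E R,\qquad|\xi_t|\le A/n,\qquad|h_j|\le A/n^r.
\end{equation}

We need two estimates.

\begin{lemma}\label{lemR}
For every even $k\ge2$,
$$
\E R^k\le(k^2r^2\delta)^k+k\beta A^{k+1}.
$$
\end{lemma}

\begin{lemma}\label{lemS}
For every integer $k\ge2$ there is a constant $C_k$, depending only on $k$, such that for $0\le s\le s'\le n$
$$
\E|S_{s'}-S_s|^k\le C_k(\eta^k+\beta A^k),\quad\mbox{where}\quad\eta=\delta+\max_{s\le t\le s'}\E|S_{s'}-S_t|.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{lemR}$]
Expand $R^k$ into $n^{kr}$ products of $k$ factors $h_j$. Each product is bounded by $H=A^k/n^{kr}$. Sort its $kr$ indices, breaking ties by position, and cut the sorted list into {\it clusters} wherever two neighbors differ by at least~$m$. Apply~\eqref{mix} at each cut from right to left, each time integrating out the detached cluster. This makes the observations in different clusters independent, and changes the expectation of the product by at most $2krH\beta$. The total change over all products is at most $2kr\beta A^k\le k\beta A^{k+1}$.

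If $r-1$ indices of some factor form one-element clusters, the new expectation is zero, as we see by integrating over those arguments first. In any other product, every factor has at least two indices in clusters of size two or more. Such clusters then contain at least $2k$ indices, so at least $k$ indices are not the first in their cluster.

The tuple of indices of such a product is determined by the positions of $k$ of these indices and of their predecessors in the sorted list, by the $k$ corresponding differences, which lie in $\{0,\ldots,m-1\}$, and by the values of the other $kr-k$ indices. Hence these products contribute at most
$$
(kr)^{2k}m^kn^{kr-k}H=(k^2r^2\delta)^k.
$$
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{lemS}$]
Replacing $\xi_t$ by zero outside $s<t\le s'$, we may assume that $s=0$ and $s'=n$. We put $p=k-1$ and
$$
M_t=\max_{0\le i\le t}|S_i|,\quad M=M_n,\quad\Delta_t=M_t^p-M_{t-1}^p,\quad T_t=\Bigl|\sum_{t+m\le i\le n}\xi_i\Bigr|.
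$$
A level $x\in(M_{t-1},M_t)$ is first passed at time $t$, so $|S_{t-1}|<x<|S_t|$ and
$$
\bigl||S_n|-x\bigr|\le|S_n-S_t|+A/n\le T_t+\delta.
$$
The number $c=\min_{y\in\mathbb{R}}\int_0^1|y-x|\,px^{p-1}dx$ is positive and depends only on~$k$. By scaling and the last inequality,
$$
cM^k\le\int_0^M\bigl||S_n|-x\bigr|\,px^{p-1}dx\le\sum_{t=1}^n\Delta_t(T_t+\delta).
$$
Here $\Delta_t\in[0,pA^p/n]$ is $\F_1^t$-measurable and $T_t\in[0,A]$ is $\F_{t+m}^\infty$-measurable. Thus~\eqref{mix} gives $\E(\Delta_tT_t)\le\E\Delta_t\,\E T_t+2p\beta A^k/n$. Since $\E T_t+\delta\le\eta$ and $\sum_t\Delta_t=M^p$, we obtain
$$
c\,\E M^k\le\eta\,\E M^p+2p\beta A^k.
$$
Considering the cases $M\ge2\eta/c$ and $M<2\eta/c$, we see that $\eta M^p\le\frac c2M^k+(2/c)^p\eta^k$. Hence $\E|S_n|^k\le\E M^k\le C_k(\eta^k+\beta A^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thU}$]
By Lemma~\ref{lemR} and~\eqref{small}, $\E R^2\to0$. In view of~\eqref{dec}, the first assertion reduces to the asymptotic normality of $S_n$. Moreover, the variances $v_t=\E S_t^2$ satisfy $v_n\to1$.

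At most $m^2$ pairs $i\le s<i'$ have $i'-i<m$. Applying~\eqref{mix} to $\E\xi_i\xi_{i'}$ for all other such pairs, we get $|\E S_s(S_t-S_s)|\le\delta^2+2\beta A^2$ for $s\le t$. Therefore, uniformly in $0\le s\le t\le n$,
\begin{equation}\label{add}
\E(S_t-S_s)^2=v_t-v_s+o(1).
\end{equation}
In particular, $v_t-v_{t-1}=o(1)$, and the variance of a segment of the sum is at least that of any of its subsegments, up to $o(1)$. So Lemma~\ref{lemS} and the Cauchy--Schwarz inequality yield, again uniformly,
\begin{equation}\label{mom}
\E|S_t-S_s|^k\le C_k\bigl((v_t-v_s+o(1))^{k/2}+\beta A^k\bigr).
\end{equation}

Fix a natural number $K$ and a real number $u$. For large $n$ define
$$
t_l=\min\{t\ge0:v_t\ge l/K\}\quad(0\le l<K),\qquad t_K=n,
$$
and put $Z_l=S_{t_l}-S_{t_{l-1}}$. The steps of $v_t$ are uniformly small, so $v_{t_l}\to l/K$. By~\eqref{add} and~\eqref{mom},
$$
\E Z_l=0,\qquad\E Z_l^2\to1/K,\qquad\E|Z_l|^3\le C_3K^{-3/2}+o(1).
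$$
Taylor's formula now gives, with a constant $C(u)$ independent of $K$,
\begin{equation}\label{taylor}
\bigl|\E e^{\mathrm{i}uZ_l}-e^{-u^2/(2K)}\bigr|\le C(u)K^{-3/2}+o(1).
\end{equation}
Deleting from $Z_l$ the summands $\xi_t$ with $t<t_{l-1}+m$ changes it by at most~$\delta$. After this deletion~\eqref{mix} applies, and so
\begin{equation}\label{fact}
\bigl|\E e^{\mathrm{i}uS_{t_l}}-\E e^{\mathrm{i}uS_{t_{l-1}}}\,\E e^{\mathrm{i}uZ_l}\bigr|\le2|u|\delta+2\beta\to0.
\end{equation}
We use~\eqref{taylor} and~\eqref{fact} successively for $l=1,\ldots,K$. All factors have modulus at most one, so the errors add up to
$$
\limsup_{n\to\infty}\bigl|\E e^{\mathrm{i}uS_n}-e^{-u^2/2}\bigr|\le C(u)K^{-1/2}.
$$
Since $K$ is arbitrary, the convergence in distribution follows.

If $\beta B^k\to0$ for every $k$, then the same holds for $\beta A^k$. By~\eqref{dec}, Lemma~\ref{lemR} and~\eqref{mom} with $s=0$, $t=n$, every even moment of $U_n^*$ is bounded in~$n$. Each power of $U_n^*$ is therefore uniformly integrable, and the moments converge.
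\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thFast}$]
Here $B_n=O(n^{1-\varkappa/2})$. For $m_n=\lceil n^{\varkappa/4}\rceil$ we have $m_nB_n/n\to0$, while $\beta_n(m_n)$ decreases faster than any power of~$n$. Theorem~\ref{thU} applies.
\end{proof}

\section{Proof of Theorem~\ref{thV} and a Remark on $V$-statistics}

The variable $V_n/\sqrt{\D V_n}$ already has the form~\eqref{full}, with $A=2rB\ge2r$. For fixed $r$, the conditions on $B$ give~\eqref{small} and, in the second part of the theorem, $\beta A^k\to0$ for every~$k$. Section~\ref{secU} allows repeated indices throughout, so its arguments apply unchanged, as does the deduction of Theorem~\ref{thMM} from Theorem~\ref{thU}. This proves Theorem~\ref{thV}.

\begin{remark}
For $V$-statistics, unlike $U$-statistics, the order in Theorem~\ref{thMM} cannot be allowed to grow. Let $L=\lceil\ln n\rceil$ and $r=L^2$. Take the stationary Markov chain on $\{0,1\}$ with transition probabilities $p_{01}=1/n$ and $p_{10}=L/n$, for which $\beta_n(1)\le2/L$. The kernel $\max\{x_1,\ldots,x_r\}$ on $\{0,1\}^r$ gives $V_n/n^r=1-(1-\nu/n)^r$, where $\nu$ is the number of ones in the sample.

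We have $\PP\{\nu=0\}\to1/e$. Also $\PP\{0<\nu<nL^{-3/2}\}=O(L^{-1/2})$, because on this event the first run of ones either is shorter than $nL^{-3/2}$ or starts within that distance of~$n$. For larger $\nu$ we have $(1-\nu/n)^r\le e^{-\sqrt L}$. Thus $V_n/n^r$ has a nondegenerate Bernoulli limit. Nevertheless $B_n$ is bounded, so the analogue of~\eqref{condMM} holds with $m_n=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Hoeff} W.~Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} \textbf{19} (1948), 293--325.

\bibitem{Yosh} K.~Yoshihara, Limiting behavior of $U$-statistics for stationary, absolutely regular processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{35} (1976), 237--252.

\bibitem{HQ} F.~Han, T.~Qian, On inference validity of weighted U-statistics under data heterogeneity, arXiv:1804.00034 (2018).

\bibitem{WH} B.~Williams, Y.~Hafouta, Berry--Esseen bounds for statistics of non-stationary, $\phi$-mixing random variables, arXiv:2604.03712 (2026).

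\bibitem{MM} V.\,G.~Mikhailov, N.\,M.~Mezhennaya, Normal approximation for $U$- and $V$-statistics of a stationary absolutely regular sequence, \emph{Sib. Elektron. Mat. Izv.} \textbf{17} (2020), 672--682. Theorem numbers refer to arXiv:1904.06691.

\bibitem{TC} M.\,I.~Tikhomirova, V.\,P.~Chistyakov, On the asymptotic normality of some sums of dependent random variables, \emph{Diskret. Mat.} \textbf{27}:4 (2015), 141--149.

\bibitem{J88} S.~Janson, Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, \emph{Ann. Probab.} \textbf{16} (1988), 305--312.

\bibitem{M91} V.\,G.~Mikhailov, On a theorem of Janson, \emph{Theory Probab. Appl.} \textbf{36} (1991), 173--176.

\bibitem{Pel} M.~Peligrad, An invariance principle for $\phi$-mixing sequences, \emph{Ann. Probab.} \textbf{13} (1985), 1304--1313.

\bibitem{Gar} A.\,M.~Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}, Benjamin, Reading, MA, 1973.

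\bibitem{Haf} Y.~Hafouta, On the functional CLT for slowly mixing triangular arrays, arXiv:2111.05807 (2021).

\bibitem{J21} S.~Janson, A central limit theorem for $m$-dependent variables, arXiv:2108.12263 (2021).

\bibitem{Utev} S.\,A.~Utev, The central limit theorem for $\varphi$-mixing arrays of random variables, \emph{Theory Probab. Appl.} \textbf{35} (1990), 131--139.

\end{thebibliography}

\end{document}
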